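\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\tr}{tr}
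\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\SU}{SU}

\begin{document}

\title[Uncorrelated matrices in finite free position]{On spaces in which uncorrelated matrices are in finite free position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two $2\times2$ matrices are in finite free position, additive or multiplicative, exactly when they are uncorrelated with respect to the normalized trace. We ask on how large a real space of traceless Hermitian $n\times n$ matrices, with the scalars adjoined, this remains true.
In the additive case the maximal dimension is $\max\{3,2\nu+2\}$, where $2^\nu$ is the largest power of two that divides $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$. We also determine it for real symmetric matrices.
The same number is the maximal size of a family of Hermitian matrices with simple spectra that are jointly in additive finite free position. For $n\ge4$, almost no triple of prescribed spectra is realized by such a family.
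In the multiplicative case the dimension never exceeds three, and three is attained if and only if $n=2$ or $n=4$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The finite free convolutions $\boxplus$ and $\boxtimes$ go back to Walsh and Szeg\H{o}. Marcus, Spielman and Srivastava \cite{MSS22} identified them with the expected characteristic polynomials of sums and products of randomly rotated matrices. Marcus \cite{Marcus21} built a finite version of free probability on them, and Arizmendi and Perales \cite{AP18} supplied its cumulants.

Two matrices are in finite free position (FFP) when the convolution is realized without any averaging. Marcus \cite[Lemma~5.4]{Marcus21} deduced from the Helton--Vinnikov theorem that any two real symmetric matrices can be rotated into this position, together with all their scalar multiples. Arizmendi, Lehner and Rosenmann \cite{ALR23} studied pairs of sets of matrices in FFP. Ueda \cite{Ueda26} then proved that two maximal abelian $*$-subalgebras can be in FFP only for $n\le3$. Fujie \cite{Fujie25} determined the multiple roots of a convolution of real-rooted polynomials. Hashemi and Hyun \cite{HH26} combined this with the Helton--Vinnikov theorem to characterize Hermite polynomials by equality in the finite free Stam inequality, among inputs with simple roots.

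Our starting point consists of two computations in \cite{ALR23}. Matrices in additive or multiplicative FFP are always uncorrelated, that is,
\begin{equation}\label{eq:uncorr}
\tr(AB)=\tr(A)\tr(B),
\end{equation}
where $\tr=\frac1n\Tr$. Moreover, the equation found there for $2\times2$ matrices to be in FFP, which is the same for both convolutions, is a rearrangement of \eqref{eq:uncorr}. So the traceless Hermitian $2\times2$ matrices behave like a three-dimensional space of jointly Gaussian random variables, on which uncorrelated means independent. We ask how large a space with this property can be for $n\times n$ matrices, and we call such spaces Gaussian.

The additive answer depends on the powers of two dividing $n-1$, $n$ and $n+1$. It also tells us how many Hermitian matrices with simple spectra can be in FFP jointly, whereas the results on FFP recalled above concern two matrices or two sets. The multiplicative answer is different: the $2\times2$ phenomenon recurs in dimension three exactly once, for $n=4$.

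The paper is organized as follows.

In Section~\ref{sec:add} we define Gaussian spaces and show that the additive ones of dimension at least two consist of matrices with Hermite spectrum.

In Section~\ref{sec:dim} we find the maximal dimension $\sigma_\FF(n)$ of an additive Gaussian space, for $\FF=\RR$ and $\FF=\CC$ and every $n\geq 2$. The topological input is the crossing rule of Friedland, Robbin and Sylvester \cite{FRS84}.

In Section~\ref{sec:joint} we show that $\sigma_\FF(n)$ is also the maximal number of Hermitian matrices with simple spectra in joint additive FFP, and we give an inequality that allows multiple eigenvalues. We then prove that for $n\ge4$ the theorem of Marcus fails for almost every triple of spectra.

In Section~\ref{sec:mult} we prove that a multiplicative Gaussian space of dimension at least three has dimension exactly three, and that one exists if and only if $n\in\{2,4\}$. For $n\ge5$ we do not decide whether the maximal dimension is one or two.

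\section{Additive Gaussian spaces}\label{sec:add}

Throughout, $n\ge2$ and $\FF\in\{\RR,\CC\}$, and Hermitian over $\RR$ means real symmetric. We write $\chi_A(x)=\det(xI-A)$ and $\partial=d/dx$.

Every monic polynomial $p$ of degree $n$ can be written as $p=g_p(\partial)x^n$, where the power series $g_p$ has constant term $1$ and is unique modulo $s^{n+1}$. For $p=\sum a_jx^{n-j}$ and $q=\sum b_jx^{n-j}$, the convolutions of \cite{MSS22} are
\[
p\boxplus q=g_p(\partial)g_q(\partial)x^n,\qquad
p\boxtimes q=\sum_{j=0}^n(-1)^j\binom nj^{-1}a_jb_jx^{n-j}.
\]
Following \cite{ALR23}, the matrices $A,B$ are in \textbf{additive FFP} if $\chi_{A+B}=\chi_A\boxplus\chi_B$, and in \textbf{multiplicative FFP} if $\chi_{AB}=\chi_A\boxtimes\chi_B$. Adding a scalar matrix to $A$ preserves the first property, and multiplying $A$ by a scalar preserves the second. A scalar matrix is in FFP with every matrix in both senses.

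\begin{definition}
A real vector space $\mc V$ of traceless Hermitian $n\times n$ matrices is an \textbf{additive} (resp.\ \textbf{multiplicative}) \textbf{Gaussian space} if any two uncorrelated matrices in $\RR I+\mc V$ are in additive (resp.\ multiplicative) FFP.
\end{definition}

\begin{definition}
The $n\times n$ matrices $A_1,\dots,A_k$ are in \textbf{joint additive FFP} if
\[
\chi_{t_1A_1+\dots+t_kA_k}=\chi_{t_1A_1}\boxplus\dots\boxplus\chi_{t_kA_k}
\qquad\text{for all }t\in\RR^k.
\]
\end{definition}

For $k=2$ this is the notion of \cite{Marcus21}. Every line is a Gaussian space, since one of any two uncorrelated matrices in $\RR I+\RR A$ is scalar.

On traceless Hermitian matrices we use the inner product $\langle A,B\rangle=\tr(AB)/(n-1)$. Write
\[
\log g_{\chi_A}(s)\equiv\sum_{j=1}^nc_j(A)s^j \pmod{s^{n+1}}.
\]
Up to normalization, the $c_j$ are the finite free cumulants of \cite{AP18}. Each $c_j$ is homogeneous of degree $j$, and $A,B$ are in additive FFP if and only if $c_j(A+B)=c_j(A)+c_j(B)$ for all $j\leq n$. For traceless $A$ we have $c_1(A)=0$ and $c_2(A)=-\|A\|^2/2$.

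The Hermite polynomial $\He_n=e^{-\partial^2/2}x^n$ has $n$ distinct real zeros, symmetric about $0$. We say that $A$ has \textbf{Hermite spectrum} if its eigenvalues are $\|A\|$ times these zeros. Equivalently, $c_j(A)=0$ for $j\ne2$.

The next proposition is a finite form of Bernstein's characterization of the Gaussian law. Its proof is the usual cumulant argument; compare \cite{Lehner03}.

\begin{proposition}\label{pr:bernstein}
Let $\mc V$ be a real space of traceless Hermitian matrices with $\dim\mc V\ge2$. Then $\mc V$ is an additive Gaussian space if and only if all its elements have Hermite spectrum. In this case every orthogonal family in $\mc V$ is in joint additive FFP.
\end{proposition}

\begin{proof}
If all elements have Hermite spectrum, then $c_2$ is the only cumulant that does not vanish on $\mc V$, and it is additive on orthogonal families. This gives one implication and the last assertion.

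Conversely, let $\mc V$ be Gaussian and $A\in\mc V$. Choose $B\in\mc V$ orthogonal to $A$ with $\|B\|=\|A\|$. The pairs $(A,\pm B)$ and $(A+B,A-B)$ are orthogonal, so
\[
2^jc_j(A)=c_j(A+B)+c_j(A-B)=2c_j(A)+(1+(-1)^j)c_j(B).
\]
For $j\ge3$ this gives $|c_j(A)|\le\frac13|c_j(B)|$. The same holds with $A$ and $B$ exchanged, and therefore $c_j(A)=0$.
\end{proof}

\begin{example}\label{ex:arrow}
The matrices
\[
A(z)=\begin{bmatrix}0&z^*\\ z&0\end{bmatrix},\qquad z\in\CC^2,
\]
have characteristic polynomial $x^3-|z|^2x$, and $\He_3=x^3-3x$. They form a four-dimensional additive Gaussian space of $3\times3$ matrices.
\end{example}

\section{The dimension of additive Gaussian spaces}\label{sec:dim}

Let $m$ be an odd multiple of $2^\nu$, and write $\nu=4a+b$ with $0\le b\le3$. The \textbf{Radon--Hurwitz numbers} are
\[
\rho_\RR(m)=8a+2^b,\qquad \rho_\CC(m)=2\nu+2.
\]
We use two classical facts about them.
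\begin{enumerate}[(A)]
\item For $k=\rho_\FF(m)$ there is an $\RR$-linear map $Q:\RR^k\to\FF^{m\times m}$ with $Q(t)Q(t)^*=|t|^2I$; see \cite{ALP65}.
\item Let $\xi_\FF$ be the tautological real line bundle on $\RR\PP^{k-1}$, tensored with $\FF$. If the sum of $m$ copies of $\xi_\FF$ is stably trivial, then $k\le\rho_\FF(m)$. This is Adams' computation of the order of $\xi_\FF-1$ in $K$-theory \cite[Section~7]{Adams62}.
\end{enumerate}
With $\beta=\dim_\RR\FF$, we define
\[
\sigma_\FF(n):=\max\bigl\{\beta+1,\ \rho_\FF(\lfloor n/2\rfloor),\ \rho_\FF(\lceil n/2\rceil)\bigr\}.
\]
The first values are as follows.
\[
\begin{array}{c|cccccccc}
n&2&3,4,5&6&7,8,9&10&11,12,13&14&15,16,17\\ \hline
\sigma_\RR(n)&2&2&2&4&2&2&2&8\\
\sigma_\CC(n)&3&4&3&6&3&4&3&8
\end{array}
\]

The following lemma is the crossing rule of Friedland, Robbin and Sylvester \cite{FRS84}, which extends a theorem of Lax \cite{Lax82}. We include a proof that covers both fields.

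\begin{lemma}\label{lem:crossing}
Let $\mc V\subseteq\FF^{n\times n}$ be a real vector space whose non-zero elements all have $n$ distinct real eigenvalues. Then $\dim\mc V\le\sigma_\FF(n)$.
\end{lemma}

\begin{proof}
We may assume that $k=\dim\mc V\ge\beta+2$. Line bundles over $\FF$ are classified by $H^1(\,\cdot\,;\ZZ/2)$, resp.\ $H^2(\,\cdot\,;\ZZ)$. Hence they are trivial on the unit sphere $S^{k-1}$ of $\mc V$, and on $\RR\PP^{k-1}$ they are trivial or isomorphic to $\xi_\FF$.

In particular, we can choose an eigenvector $u_j(A)$ for the $j$-th largest eigenvalue of $A$, continuously in $A\in S^{k-1}$. Then $u_j(-A)$ is an eigenvector of $A$ for its $j$-th smallest eigenvalue. For $j\le\lfloor n/2\rfloor$, the even function $u_j(A)+u_j(-A)$ spans a trivial line bundle on $\RR\PP^{k-1}$, and the odd function $u_j(A)-u_j(-A)$ spans a copy of $\xi_\FF$. When $n$ is odd, the middle eigenline is the same for $A$ and $-A$, and it defines one more line bundle on $\RR\PP^{k-1}$.

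These $n$ line bundles decompose the trivial bundle $\FF^n$. Of them, $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ are copies of $\xi_\FF$ and the rest are trivial. Now (B) applies.
\end{proof}

\begin{theorem}\label{thm:add}
The maximal dimension of an additive Gaussian space of $n\times n$ Hermitian matrices over $\FF$ is $\sigma_\FF(n)$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{pr:bernstein} and Lemma~\ref{lem:crossing}.

For the lower bound, let $l=\lfloor n/2\rfloor$ and $l'=\lceil n/2\rceil$, and let $d_1,\dots,d_l$ be the positive zeros of $\He_n$. The matrices
\[
\bigoplus_{j=1}^l d_j\begin{bmatrix}y&z\\ \bar z&-y\end{bmatrix},\qquad y\in\RR,\ z\in\FF,
\]
with a zero row and column appended when $n$ is odd, have Hermite spectrum. They form a space of dimension $\beta+1$.

Next, let $k=\rho_\FF(l)$ or $k=\rho_\FF(l')$. There is a linear family of $l\times l'$ matrices $Q(t)$, $t\in\RR^k$, with $Q(t)Q(t)^*=|t|^2I$. For even $n$ this is (A). For odd $n$ we append a zero column to the matrices of size $l$ given by (A), or delete a row from those of size $l'$. We use $Q$ in the block form familiar from \cite{ALP65,FRS84}, with $\Delta=\diag(d_1,\dots,d_l)$:
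\begin{equation}\label{eq:block}
A(t)=\begin{bmatrix}0&\Delta Q(t)\\ Q(t)^*\Delta&0\end{bmatrix},\qquad
\chi_{A(t)}(x)=x^{l'-l}\prod_{j=1}^l\bigl(x^2-|t|^2d_j^2\bigr).
\end{equation}
This is a $k$-dimensional space of matrices with Hermite spectrum. By Proposition~\ref{pr:bernstein}, the largest of the spaces constructed is Gaussian.
\end{proof}

\begin{remark}
The theorem has a counterpart for arbitrary complex matrices, the setting of \cite{ALR23}. Suppose that any two uncorrelated elements of a complex subspace $\mc W\subseteq\CC^{n\times n}$ are in additive FFP. Then the form $\tr(AB)-\tr(A)\tr(B)$ has rank at most $\sigma_\CC(n)$ on $\mc W$. Indeed, take a maximal orthonormal family for this form and make its members traceless by subtracting scalars. If there are at least two of them, the proof of Proposition~\ref{pr:bernstein} applies to their real span, and then so does Lemma~\ref{lem:crossing}. The complexification of a largest Gaussian space attains the bound.
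\end{remark}

\section{Families of matrices in joint additive FFP}\label{sec:joint}

An orthogonal basis of a Gaussian space is a family in joint FFP with very special spectra. In this section we show that no other choice of simple spectra does better, and that for $n\geq4$ most choices do not allow even three matrices.

\subsection{The size of a family}

The \textbf{defect} $\dfc(p)$ of a real-rooted polynomial of degree $n$ is $n$ minus the largest multiplicity of a root. For Hermitian $A$ we put $\dfc(A)=\dfc(\chi_A)$. Thus scalar matrices have defect $0$, and matrices with simple spectrum have defect $n-1$.

If $p$ and $q$ are real-rooted, then so is $p\boxplus q$ \cite{MSS22}. By Fujie's theorem \cite[Theorem~1.1]{Fujie25}, every multiple root of $p\boxplus q$ is the sum of a root of $p$ and a root of $q$, of multiplicities $m$ and $m'$ say, and has multiplicity $m+m'-n$. Hence
\begin{equation}\label{eq:defect}
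\dfc(p\boxplus q)\ge\min\{\dfc(p)+\dfc(q),\ n-1\}.
\end{equation}

\begin{theorem}\label{thm:joint}
Let $A_1,\dots,A_k$ be Hermitian $n\times n$ matrices over $\FF$ in joint additive FFP, numbered so that $\dfc(A_1)\ge\dots\ge\dfc(A_k)$. Then
\begin{equation}\label{eq:joint}
\sum_{i>\sigma_\FF(n)}\dfc(A_i)\le n-2.
\end{equation}
The maximal number of Hermitian $n\times n$ matrices over $\FF$ that have simple spectra and are in joint additive FFP is exactly $\sigma_\FF(n)$.
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_\FF(n)$, and suppose that \eqref{eq:joint} fails. Then $k>\sigma$, and any $k-\sigma$ of the matrices have total defect at least $n-1$.

Let $f\neq0$ be a real polynomial of degree at most $\sigma$. At least $k-\sigma$ of the numbers $f(1),\dots,f(k)$ are non-zero. By joint FFP and repeated use of \eqref{eq:defect}, the matrix $\sum_if(i)A_i$ has simple spectrum. In particular, it is non-zero. These matrices therefore form, together with $0$, a space of dimension $\sigma+1$, which contradicts Lemma~\ref{lem:crossing}.

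For simple spectra, \eqref{eq:joint} says that $k\le\sigma$. An orthogonal basis of a largest Gaussian space attains this bound.
\end{proof}

Unwinding the definition of $\sigma_\CC(n)$ gives the first part of the following corollary, and \eqref{eq:joint} gives the second.

\begin{corollary}
\begin{enumerate}[(i)]
\item Let $k\ge4$. There exist $k$ complex Hermitian $n\times n$ matrices with simple spectra in joint additive FFP if and only if $n\equiv0,\pm1\pmod{2^{\lceil k/2\rceil}}$.
\item If $k$ Hermitian $n\times n$ matrices over $\FF$ are in joint additive FFP and all their eigenvalues have multiplicity at most $(1-\varepsilon)n$, where $\varepsilon>0$, then $k<\sigma_\FF(n)+1/\varepsilon$.
\end{enumerate}
\end{corollary}

Multiple eigenvalues can indeed make a family larger.

\begin{example}\label{ex:extra}
Let $n\equiv0,1\pmod4$, so that $\sigma_\CC(n)=\rho_\CC(l)$ with $l=\lfloor n/2\rfloor$. Take $A(t)$ as in \eqref{eq:block}, built from matrices of size $l$. Let $v\in\CC^n$ have its first $l$ entries equal to $\sqrt{2/n}$, the next $l$ entries equal to $0$, and, if $n$ is odd, the last entry equal to $\sqrt{1/n}$.

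For $t\neq0$, every unit eigenvector $u$ of $A(t)$ satisfies $|u^*v|^2=1/n$. Thus $v$ is a trace vector, a case of FFP noted in \cite{Marcus21}, and
\[
\chi_{A(t)+svv^*}=\chi_{A(t)}-\tfrac sn\chi_{A(t)}'=\chi_{A(t)}\boxplus\chi_{svv^*}.
\]
Adjoining $vv^*$ to an orthogonal basis gives $\sigma_\CC(n)+1$ non-scalar matrices in joint additive FFP.
\end{example}

\subsection{Triples with prescribed spectra}

Any two real spectra are realized by a pair in joint additive FFP \cite{Marcus21}. For three spectra the situation is the opposite, even if non-Hermitian matrices are allowed.

\begin{theorem}\label{thm:triples}
Let $n\ge4$. The triples $(\chi_{A_1},\chi_{A_2},\chi_{A_3})$, for $A_1,A_2,A_3\in\CC^{n\times n}$ in joint additive FFP, lie in a proper algebraic subset of the space of triples of monic polynomials of degree $n$. In particular, for Lebesgue-almost every triple of Hermitian matrices, no choice of conjugates is in joint additive FFP.
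\end{theorem}

\begin{proof}
We parametrize triples of polynomials by $\gamma\in\CC^{3n}$, through $g_i(s)=1+\sum_{j=1}^n\gamma_{ij}s^j$. Let
\[
G_\gamma(x,t_1,t_2,t_3)=[s^n]\,e^{xs}g_1(t_1s)g_2(t_2s)g_3(t_3s).
\]
Joint FFP means that $\det(xI-\sum t_iA_i)=n!\,G_\gamma$. The set of $\gamma$ for which such matrices exist is constructible. If it were Zariski dense, it would contain a non-empty Zariski open set $\Omega$, and we show that this is impossible. We follow Lefschetz's proof of the Noether--Lefschetz theorem (see \cite[Chapter~3]{Voisin03}), for which we must find a suitable pencil inside our small family of surfaces.

\emph{Step 1: the choice of $\gamma$.} Put $f(x,y,z)=G_\gamma(x,1,y,z)$. Call $\gamma$ good if the leading form $G_\gamma(x,0,y,z)$ defines a smooth plane curve $C$, and $f$ has $(n-1)^3$ non-degenerate critical points with distinct critical values. If $C$ is smooth, then by B\'ezout's theorem $f$ has exactly $(n-1)^3$ critical points, counted with multiplicity. So being good is an open condition in the Euclidean topology.

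To see that good points exist, take $g_1=1-s^{n-1}/(n-1)!$ and $g_2=g_3=1+\eta^{n-2}s^2+s^n$. For small $\eta$ the curve $C$ is close to a Fermat curve, hence smooth. Substituting $y=\eta Y$ and $z=\eta Z$, we get
\[
f=\frac{x^n}{n!}-\frac{x}{(n-1)!}+\eta^n\Bigl(Y^n+Z^n+\frac{(Y^2+Z^2)x^{n-2}}{(n-2)!}\Bigr)+\eta^{2n}\frac{Y^2Z^2x^{n-4}}{(n-4)!}.
\]
As $\eta\to0$, the equations $f_x=\eta^{-n}f_Y=\eta^{-n}f_Z=0$ tend to
\[
x^{n-1}=1,\qquad nY^{n-1}+\frac{2Yx^{n-2}}{(n-2)!}=0,\qquad nZ^{n-1}+\frac{2Zx^{n-2}}{(n-2)!}=0.
\]
This system has $(n-1)^3$ simple solutions. Hence, for small $\eta\ne0$, all critical points of $f$ are non-degenerate and have $x\ne0$.

By varying the $\gamma_{i,n-1}$ and $\gamma_{i,n}$ we can add to $f$ any linear combination of $x$, $xy^{n-1}$, $y^n$, $xz^{n-1}$ and $z^n$. These functions separate the points with $x\ne0$, so some combination $h$ takes distinct values at the critical points $P$ of $f$. The critical values of $f+\varepsilon h$ are $f(P)+\varepsilon h(P)+O(\varepsilon^2)$, and they are distinct for small $\varepsilon\ne0$. Thus good points exist, and we may fix a good $\gamma\in\Omega$.

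\emph{Step 2: the pencil.} The coordinate $\gamma_{1n}$ enters $G_\gamma$ only through the term $\gamma_{1n}t_1^n$. So the surfaces $X_\mu=\{G_\gamma=\mu t_1^n\}\subseteq\PP^3$ belong to our family, and all but finitely many of them come from $\Omega$. The surface $X_\mu$ is smooth unless $\mu$ is a critical value of $f$.

For small $\varepsilon$, the polynomial $\varepsilon^nf(\,\cdot\,/\varepsilon)$ is a morsification of the isolated singularity $G_\gamma(x,0,y,z)$, and the smooth affine surfaces $X_\mu\setminus C=\{f=\mu\}$ are its Milnor fibres. The vanishing cycles of an isolated singularity generate the middle homology of the Milnor fibre, and up to sign they form a single monodromy orbit \cite[Sections~2 and~3]{AGV88}. By the exact sequence
\[
H_2(X_\mu\setminus C;\QQ)\to H_2(X_\mu;\QQ)\to H_0(C;\QQ),
\]
their images span the primitive part of $H_2(X_\mu;\QQ)$, on which the intersection form is non-degenerate. Hence every non-zero primitive class $v$ has $v\cdot\delta\ne0$ for some vanishing cycle $\delta$. By the Picard--Lefschetz formula, an invariant subspace containing $v$ contains $\delta$, and so it contains all vanishing cycles. Thus the monodromy acts irreducibly on the primitive part.

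For $\mu$ outside a countable set, every rational class of type $(1,1)$ keeps this type under parallel transport. The primitive classes of this kind then form an invariant subspace. It is proper, since $h^{2,0}(X_\mu)\neq0$ for $n\ge4$, and hence it is zero. By the Lefschetz hyperplane theorem, $\operatorname{Pic}X_\mu$ is then generated by $\mc O(1)$. We fix such a smooth surface $X=X_\mu$ coming from $\Omega$.

\emph{Step 3: $X$ is not determinantal} (compare \cite{Beauville00}). Since $X$ is smooth, the matrix $xI-\sum t_iA_i$ has corank one at every point of $X$. Its cokernel is a line bundle $L$ on $X$, with a resolution
\[
0\to\mc O_{\PP^3}(-1)^n\to\mc O_{\PP^3}^n\to L\to0.
\]
Hence $h^0(L)=n$ and $h^0(L(-1))=0$. No bundle $\mc O_X(j)$ has both properties, a contradiction.

The last assertion follows because a non-zero polynomial in the coefficients of $\chi_{A_1},\chi_{A_2},\chi_{A_3}$ does not vanish identically on Hermitian triples.
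\end{proof}

\begin{remark}
The restriction $n\ge4$ is needed. For $n=2$, multiples of the Pauli matrices plus scalars realize any three real spectra. For $n=3$ and generic real spectra, $G_\gamma$ defines a smooth hyperbolic cubic surface. Such surfaces have definite Hermitian determinantal representations \cite{BK07}.
\end{remark}

\section{Multiplicative Gaussian spaces}\label{sec:mult}

In this section $\FF=\CC$. The main result is the following.

\begin{theorem}\label{thm:mult}
A multiplicative Gaussian space of $n\times n$ Hermitian matrices has dimension at most three. One of dimension three exists if and only if $n=2$ or $n=4$.
\end{theorem}

We begin with the examples. Write $\chi_X=\sum_j(-1)^je_j(X)x^{n-j}$. Then $X$ and $Y$ are in multiplicative FFP if and only if
\begin{equation}\label{eq:ej}
e_j(XY)=\binom nj^{-1}e_j(X)e_j(Y),\qquad 1\le j\le n-1.
\end{equation}
We have $e_1=\Tr$ and $e_{n-1}=\Tr\circ\adj$, and $\adj X$ is a polynomial in $X$. So \eqref{eq:ej} holds for $j=1$ and $j=n-1$ whenever all polynomials in $X$ are uncorrelated with all polynomials in $Y$. For $n=2$ this recovers the three-dimensional example of \cite{ALR23}.

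\subsection{Matrices of dimension $3\times3$ and $4\times4$}

\begin{example}\label{ex:three}
In Example~\ref{ex:arrow}, restrict $z$ to the real plane spanned by $(1,0)$ and $(i,\sqrt2)/\sqrt3$. Every real orthonormal basis $z,w$ of this plane has $z^*w=\pm i/\sqrt3$. For $A=A(z)$ and $B=A(w)$, the traces of $AB$, $A^2B$ and $AB^2$ vanish, and
\[
\Tr(A^2B^2)=1+|z^*w|^2=\tfrac43=\tfrac13\Tr(A^2)\Tr(B^2).
\]
So polynomials in $A$ are uncorrelated with polynomials in $B$, and the plane is a multiplicative Gaussian space.
\end{example}

\begin{proposition}\label{pr:four}
Let $S(t)=t_1S_1+t_2S_2+t_3S_3$, where $S_1,S_2,S_3$ are the Pauli matrices, and let $\alpha_\pm^2=(3\pm\sqrt3)/2$. The matrices
\[
A(t)=\alpha_+\,S(t)\otimes I+\alpha_-\,I\otimes S(t),\qquad t\in\RR^3,
\]
form a three-dimensional multiplicative Gaussian space of $4\times4$ matrices.
\end{proposition}

\begin{proof}
We have $\langle A(t),A(t')\rangle=t\cdot t'$. It suffices to check \eqref{eq:ej} for $X=A+aI$ and $Y=B+bI$, where $A=A(t)$ and $B=A(t')$ with $t,t'$ orthonormal. After a conjugation, $S(t)=S_3$ and $S(t')=S_1$.

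The product eigenbases of $A$ and $B$ have all squared overlaps equal to $1/4$. Hence polynomials in $A$ are uncorrelated with polynomials in $B$, which settles $j=1$ and $j=3$. Further,
\[
AB=\alpha_+^2\,S_3S_1\otimes I+\alpha_-^2\,I\otimes S_3S_1+\alpha_+\alpha_-(S_3\otimes S_1+S_1\otimes S_3),
\]
so $\tr(ABAB)=-(\alpha_+^2-\alpha_-^2)^2=-3$. As $\tr(A^2)=\tr(B^2)=3$, we get $\tr(XYXY)=a^2b^2+3a^2+3b^2-3$. Therefore
\[
e_2(XY)=8\tr(XY)^2-2\tr(XYXY)=6(a^2-1)(b^2-1).
\]
Since $e_2(X)=6(a^2-1)$ and $e_2(Y)=6(b^2-1)$, this is \eqref{eq:ej} for $j=2$.
\end{proof}

\subsection{A hidden rotational symmetry}

The space in Proposition~\ref{pr:four} is invariant under a representation of $\SU(2)$. We show that such a symmetry is forced.

\begin{lemma}\label{lem:unbiased}
Let $\mc V$ be a multiplicative Gaussian space with $\dim\mc V\ge2$. Then $\mc V$ is an additive Gaussian space. Moreover, if $A,B\in\mc V$ are orthonormal, then $|u^*v|^2=1/n$ for all unit eigenvectors $u$ of $A$ and $v$ of $B$.
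\end{lemma}

\begin{proof}
Let $A,B\in\mc V$ be orthogonal. Write $\chi_A(x)=\EE(x-\zeta)^n$ and $\chi_B(x)=\EE(x-\omega)^n$, with independent formal variables $\zeta,\omega$. The two convolutions are then $\EE(x-\zeta-\omega)^n$ and $\EE(x-\zeta\omega)^n$ \cite[Lemma~3.4]{Marcus21}. We apply multiplicative FFP to $I+\varepsilon A$ and $I+\varepsilon B$, substitute $x=1+\varepsilon y$ and divide by $\varepsilon^n$. This gives
\[
\det(yI-A-B-\varepsilon AB)=\EE(y-\zeta-\omega-\varepsilon\zeta\omega)^n.
\]
Letting $\varepsilon\to0$ proves the first assertion.

By Proposition~\ref{pr:bernstein}, orthonormal $A$ and $B$ have simple spectra. If $Au=au$ and $Bv=bv$, then $\adj(A-aI)$ and $\adj(B-bI)$ are non-zero multiples of $uu^*$ and $vv^*$. Now \eqref{eq:ej} with $j=n-1$, $X=A-aI$ and $Y=B-bI$ reads $|u^*v|^2=1/n$.
\end{proof}

Let $t_0=(0,0,1)$. We write the elements of $\SU(2)$ as $g=\left[\begin{smallmatrix}a&-\bar b\\ b&\bar a\end{smallmatrix}\right]$, and let $g\mapsto R_g$ be the standard map onto $\mathrm{SO}(3)$. The diagonal subgroup $\TT$ acts by the rotations about $t_0$, and $t_0\cdot R_gt_0=1-2|b|^2$.

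\begin{proposition}\label{pr:rep}
Let $t\mapsto A(t)$ be a linear isometry of $\RR^3$ onto a multiplicative Gaussian space. After a unitary change of basis, $\Lambda=A(t_0)$ is diagonal and there is a unitary representation $U$ of $\SU(2)$ on $\CC^n$ such that
\[
A(R_gt)=U(g)A(t)U(g)^*.
\]
Moreover, all entries of $U(g)$ have modulus $n^{-1/2}$ when $|b|^2=1/2$.
\end{proposition}

\begin{proof}
Let $\mc R=\CC[a,\bar a,b,\bar b]/(a\bar a+b\bar b-1)$ be the ring of polynomial functions on $\SU(2)$. The element $a$ is prime and $\mc R[1/a]=\CC[a^{\pm1},b,\bar b]$. Hence $\mc R$ is a unique factorization domain (Nagata's criterion), and its only units are the non-zero constants.

By Lemma~\ref{lem:unbiased} and Proposition~\ref{pr:bernstein}, the eigenvalues of $A(R_gt_0)$ are the zeros $\lambda_1,\dots,\lambda_n$ of $\He_n$. The spectral projection $P_j(g)$ for $\lambda_j$ has rank one, and by Lagrange interpolation its entries lie in $\mc R$. Divide a non-zero column of $P_j$ by the greatest common divisor of its entries, and call the result $u_j$. Then $P_j=u_jw_j^*$ with $w_j\in\mc R^n$, and
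\[
u_j=P_ju_j=P_j^*u_j=w_j\,(u_j^*u_j).
\]
Thus $u_j^*u_j$ divides all entries of $u_j$. It is therefore a constant, which we normalize to be $1$. The matrix $U(g)$ with columns $u_j(g)$ is unitary and has entries in $\mc R$. After a change of basis $U(1)=I$, and then $A(R_gt_0)=U(g)\Lambda U(g)^*$ with $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$.

Fix $h\in\SU(2)$ with $R_ht_0\perp t_0$. Then $R_{gh}t_0\perp R_gt_0$ for every $g$. By Lemma~\ref{lem:unbiased}, each entry $\phi$ of $U(g)^*U(gh)$, as a function of $g$, satisfies $\phi\bar\phi=1/n$. So $\phi$ is a unit of $\mc R$, that is, a constant. Evaluating at $g=1$, we obtain the last assertion, as well as
\begin{equation}\label{eq:hom}
U(gh)=U(g)U(h)\qquad\text{for all }g\in\SU(2).
\end{equation}

Every $g\in\SU(2)$ is a product of two such elements $h$. Indeed, choose $h$ with $R_ht_0$ orthogonal to both $t_0$ and $R_gt_0$, and write $g=h(h^{-1}g)$. Hence \eqref{eq:hom} holds for all $h$, and $U$ is a representation. The equivariance of $A$ follows, since the vectors $R_gt_0$ span $\RR^3$.
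\end{proof}

\begin{corollary}\label{cor:relation}
If there is a multiplicative Gaussian space $\mc V$ of $n\times n$ matrices with $\dim\mc V\ge3$, then $\dim\mc V=3$ and $n=2^N$ for some $N\geq1$. Moreover, there are a zero $\lambda_1$ of $\He_n$ and a set $J$ of other zeros such that
\begin{equation}\label{eq:relation}
\sum_{\lambda\in J}\lambda=(N-2)\lambda_1.
\end{equation}
\end{corollary}

\begin{proof}
We apply Proposition~\ref{pr:rep} to a three-dimensional subspace of $\mc V$. For $h\in\TT$ the matrix $U(h)$ commutes with $\Lambda$, so it is diagonal. Thus the standard basis vectors $v_1,\dots,v_n$ are weight vectors. We number them so that $v_1$ has the largest weight, $N$.

The vector $v_1$ generates a copy of $\operatorname{Sym}^N\CC^2$. Consequently
\[
U(g)v_1=\sum_{m=0}^Na^{N-m}b^mf_m,
\]
where $f_m$ has weight $N-2m$. When $|b|^2=1/2$, all coordinates of this vector have modulus $n^{-1/2}$. So each $v_j$ has weight $N-2m_j$ with $m_j\in\{0,\dots,N\}$, and, writing $r=|b|^2$,
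\[
|U(g)_{j1}|^2=\frac{2^N}{n}(1-r)^{N-m_j}r^{m_j}.
\]
Taking $g=1$ shows that $n=2^N$ and that $m_j=0$ only for $j=1$.

The linear function $t\mapsto A(t)_{11}$ is invariant under the rotations about $t_0$, so it equals $\lambda_1\,t\cdot t_0$. Therefore
\[
\sum_j\lambda_j(1-r)^{N-m_j}r^{m_j}=\bigl(U(g)^*\Lambda U(g)\bigr)_{11}=A(R_g^{-1}t_0)_{11}=\lambda_1(1-2r).
\]
Comparing the coefficients of $r$ gives \eqref{eq:relation}, with $J=\{\lambda_j:m_j=1\}$.

Finally, consider the eigenlines for $\lambda_1$ over the unit sphere $S^2=\SU(2)/\TT$ of our subspace. They are spanned by $U(g)v_1$, so they form the line bundle associated with the character of weight $N$, which has degree $\pm N\ne0$. If $\dim\mc V\ge4$, this bundle would extend to $S^3$ and would be trivial. Hence $\dim\mc V=3$.
\end{proof}

\subsection{The zeros of Hermite polynomials}

Relation \eqref{eq:relation} can hold for $N=1$ and $N=2$ because the zeros are symmetric about $0$. To exclude larger $N$ we use Schur's method of working at a prime between $n/2$ and $n$. We need two classical results: $\He_n$ is irreducible over $\QQ$ for even $n>2$ \cite{Schur29}, and for every $x\ge7$ there is a prime congruent to $1$ modulo $4$ between $x$ and $2x$ \cite{Breusch32}.

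\begin{lemma}\label{lem:galois}
If $n=2^N\ge8$, then the positive zeros of $\He_n$ are linearly independent over $\QQ$.
\end{lemma}

\begin{proof}
Choose a prime $\ell\equiv1\pmod4$ with $n/2<\ell<n$; for $n=8$ take $\ell=5$. From
\[
\He_n=\sum_{j=0}^{n/2}(-1)^j\frac{n(n-1)\cdots(n-2j+1)}{2^jj!}\,x^{n-2j}
\]
we see that $\He_n\equiv x^\ell\He_{n-\ell}\pmod\ell$, and that $\ell$ divides the constant term exactly once. The polynomial $\He_{n-\ell}$ is odd. It is separable modulo $\ell$, because $n-\ell<\ell$, $\He_i'=i\He_{i-1}$ and $\He_{i+1}=x\He_i-i\He_{i-1}$. By Hensel's lemma, $\He_n=EF$ over $\ZZ_\ell$, where $E$ is an Eisenstein polynomial of degree $\ell+1$ and $F$ splits over the maximal unramified extension $K$ of $\QQ_\ell$.

A root of $E$ generates a tamely ramified, hence cyclic, extension of $K$ of degree $\ell+1$. Its Galois group permutes the roots of $E$ transitively. These roots are the non-unit zeros of $\He_n$, so they are closed under negation. As the group is abelian, an element that negates one of them negates them all. It follows that the Galois group $\Gamma$ of $\He_n$ over $\QQ$ contains an element $\tau$ that negates exactly $(\ell+1)/2$ of the positive zeros and fixes the others.

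Let $\Gamma_0$ be the normal subgroup of those elements of $\Gamma$ that send every zero to plus or minus itself. It acts on each pair $\pm\lambda$ of zeros through a character. Call two pairs equivalent if their characters agree. This relation is $\Gamma$-invariant and $\Gamma$ is transitive, so all classes have the same size. This size divides the number $2^{N-1}$ of pairs. It also divides the odd number $(\ell+1)/2$, since the pairs negated by $\tau\in\Gamma_0$ form a union of classes. Hence the size is $1$.

The positive zeros are thus eigenvectors for the $\QQ$-linear action of $\Gamma_0$ on the splitting field, with distinct characters. So they are linearly independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Let $\mc V$ be a multiplicative Gaussian space with $\dim\mc V\ge3$. By Corollary~\ref{cor:relation}, $\dim\mc V=3$, $n=2^N$ and \eqref{eq:relation} holds. Suppose that $N\ge3$. By Lemma~\ref{lem:galois} we may compare the coefficients of $\lambda_1$ on the two sides of \eqref{eq:relation}. On the left the coefficient is $-1$ if $-\lambda_1\in J$ and $0$ otherwise, while on the right it is $N-2\ge1$. This contradiction shows that $n\in\{2,4\}$. Existence for $n=2$ is in \cite{ALR23}, and for $n=4$ it is Proposition~\ref{pr:four}.
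\end{proof}

\subsection{Conclusion}

We end by recording what has been determined and what has not.
\begin{enumerate}
\item The maximal dimension of an additive Gaussian space is known for every $n$ and for both fields. It is unbounded and at most logarithmic in $n$, and it takes its smallest value $\beta+1$ whenever $n\equiv2\pmod4$.
\item The maximal dimension of a multiplicative Gaussian space is $3$, $2$, $3$ for $n=2,3,4$, by Theorem~\ref{thm:mult} and Example~\ref{ex:three}. For $n\ge5$ it is $1$ or $2$, and we do not know which.
\item For families in joint additive FFP, Theorem~\ref{thm:joint} gives the exact maximum when the spectra are simple. For arbitrary non-scalar Hermitian matrices it bounds only the total defect of the additional members, and Example~\ref{ex:extra} shows that such members can occur. We do not know whether their number is bounded by an absolute constant.
\end{enumerate}

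\begin{thebibliography}{99}

\bibitem{Adams62} J.~F. Adams, \emph{Vector fields on spheres}, Ann. of Math. (2) \textbf{75} (1962), 603--632.

\bibitem{ALP65} J.~F. Adams, P.~D. Lax and R.~S. Phillips, \emph{On matrices whose real linear combinations are nonsingular}, Proc. Amer. Math. Soc. \textbf{16} (1965), 318--322; correction, \textbf{17} (1966), 945--947.

\bibitem{ALR23} O.~Arizmendi, F.~Lehner and A.~Rosenmann, \emph{On matrices in finite free position}, arXiv:2309.14343.

\bibitem{AP18} O.~Arizmendi and D.~Perales, \emph{Cumulants for finite free convolution}, J. Combin. Theory Ser. A \textbf{155} (2018), 244--266.

\bibitem{AGV88} V.~I. Arnold, S.~M. Gusein-Zade and A.~N. Varchenko, \emph{Singularities of differentiable maps, Vol.~II}, Birkh\"auser, 1988.

\bibitem{Beauville00} A.~Beauville, \emph{Determinantal hypersurfaces}, Michigan Math. J. \textbf{48} (2000), 39--64.

\bibitem{Breusch32} R.~Breusch, \emph{Zur Verallgemeinerung des Bertrandschen Postulates, da\ss{} zwischen $x$ und $2x$ stets Primzahlen liegen}, Math. Z. \textbf{34} (1932), 505--526.

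\bibitem{BK07} A.~Buckley and T.~Ko\v{s}ir, \emph{Determinantal representations of smooth cubic surfaces}, Geom. Dedicata \textbf{125} (2007), 115--140.

\bibitem{FRS84} S.~Friedland, J.~W. Robbin and J.~H. Sylvester, \emph{On the crossing rule}, Comm. Pure Appl. Math. \textbf{37} (1984), 19--37.

\bibitem{Fujie25} K.~Fujie, \emph{Regularity and convergence properties of finite free convolutions}, arXiv:2505.15575.

\bibitem{HH26} B.~Hashemi and J.~Hyun, \emph{When finite free curves split}, arXiv:2609.10367.

\bibitem{Lax82} P.~D. Lax, \emph{The multiplicity of eigenvalues}, Bull. Amer. Math. Soc. (N.S.) \textbf{6} (1982), 213--214.

\bibitem{Lehner03} F.~Lehner, \emph{Cumulants in noncommutative probability theory II. Generalized Gaussian random variables}, Probab. Theory Related Fields \textbf{127} (2003), 407--422.

\bibitem{Marcus21} A.~W. Marcus, \emph{Polynomial convolutions and (finite) free probability}, arXiv:2108.07054.

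\bibitem{MSS22} A.~W. Marcus, D.~A. Spielman and N.~Srivastava, \emph{Finite free convolutions of polynomials}, Probab. Theory Related Fields \textbf{182} (2022), 807--848.

\bibitem{Schur29} I.~Schur, \emph{Einige S\"atze \"uber Primzahlen mit Anwendungen auf Irreduzibilit\"atsfragen, II}, Sitzungsber. Preuss. Akad. Wiss. Phys.-Math. Kl. (1929), 370--391.

\bibitem{Ueda26} Y.~Ueda, \emph{Finite free position of maximal abelian $*$-subalgebras of the matrix algebra}, arXiv:2609.39677.

\bibitem{Voisin03} C.~Voisin, \emph{Hodge theory and complex algebraic geometry II}, Cambridge University Press, 2003.

\end{thebibliography}

\end{document}
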